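# Optimal sensitivity of randomized solutions for generalized mixed implicit equilibrium problems with nonconvex set-valued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study parametric generalized mixed implicit equilibrium problems in separable Hilbert spaces, assuming that the resolvent exists and that the usual contraction condition holds. The set-valued mapping has bounded closed, possibly nonconvex, values in a subspace of dimension $n\le\infty$. A solution cannot in general be chosen continuously in the parameter, so we choose one at random. For every metric parameter space we determine, up to universal factors, the best constant with which all Hausdorff–Lipschitz set-valued mappings admit selections that are Lipschitz in probability. It is the best $\ell_1$-Lipschitz constant of partitions of unity attached to $2^n$ subsets of the parameter space. This holds in every separable Banach space, so the order depends on its dimension and not on its norm. The order is $n$ for the worst parameter spaces, $\sqrt{\min\{m,n\}}$ for an $m$-dimensional Hilbert parameter space, and $\min\{m,n\}$ for $\ell_1^m$. For $n=\infty$ we also characterize the separable parameter spaces on which uniformly continuous data always yield solutions that are uniformly continuous in probability. The space $\ell_2$ is not one of them.

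*MSC:* 49J40; 49K40; 54C65; 46B85

*Keywords:* Mixed implicit equilibrium problem; Nonconvex set-valued mapping; Sensitivity analysis; Random selection; Partition of unity; Markov type

## 1. Introduction

Equilibrium problems in the sense of Blum and Oettli [6] give a common form to variational inequalities, minimization, complementarity and Nash equilibria. Their sensitivity analysis asks whether solutions depend on a parameter as regularly as the data do. Under hypotheses that force uniqueness, this was studied by Dafermos [8] for variational inequalities, by Agarwal et al. [1] for inclusions, and by Moudafi [18] for mixed equilibrium problems. Huang, Lan and Cho [11] added a non-monotone set-valued mapping with arbitrary bounded closed values and let the parameters range over arbitrary metric spaces. Their Theorem 4.1 states that the solution is continuous, uniformly continuous or Lipschitz continuous together with the data. However, the solution is no longer unique. The solution *sets* do inherit the regularity of the data, by a lemma of Lim [16], but there may be no continuous way to pick a solution from them (Example 2.1).

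Selection theory offers a remedy under additional structure. For convex values, Rybiński [23] obtained continuous selections of fixed points. In Euclidean $n$-space the Steiner point selects from compact convex sets with Lipschitz constant of order $\sqrt n$; see [10,22] for this and for further results on convex values. For nonconvex compact values, İlter et al. [12] recently obtained regular selections over uniformly disconnected parameter spaces. Randomization is another way around discontinuity. It underlies the random partitions of [4,7,14,20] and the stable weightings of finite Euclidean sets in [5].

In this paper we impose no condition on the shape of the values or on the parameter space $\Lambda$, and we ask how stable a randomly chosen exact solution can be. Let $E$ be a separable Banach space of dimension $n\le\infty$. Let $\operatorname{sel}(\Lambda,E)$ be the best constant $D$ such that every $1$-Lipschitz mapping from $\Lambda$ to the nonempty bounded closed subsets of $E$ has a random selection satisfying
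$$
\mathbb P\big(\|x(\lambda)-x(\lambda')\|>s\big)\le D\,\frac{d(\lambda,\lambda')}{s},\qquad \forall \lambda,\lambda'\in\Lambda,\ s>0. \tag{1.1}
$$
Our main result, Theorem 4.1, says that up to universal factors
$$
\operatorname{sel}(\Lambda,E)\asymp\pi_{2^n}(\Lambda),
$$
where $\pi_k(\Lambda)$ is the best Lipschitz constant of partitions of unity attached to $k$ subsets of $\Lambda$. The norm of $E$ does not appear on the right.

The upper bound adapts the hierarchical constructions of [4,14]. The main new ingredient is the converse, which encodes any family of exponentially many subsets of $\Lambda$ in one Lipschitz set-valued mapping into $E$. We then evaluate the constant (Theorem 4.2). For finite $n$ it has order $\sqrt n$ when the parameter ranges over $L_2$, but order $n$ when it ranges over $L_1$, $L_\infty$ or $C[0,1]$. Theorem 4.3 settles uniform continuity for separable $\Lambda$. Theorem 4.4 applies these results to the problem of [11], under a resolvent hypothesis and the contraction condition of that paper.

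## 2. Preliminaries

In what follows, $(\Lambda,d)$ is a metric space with at least two points and $E\neq\{0\}$ is a real separable Banach space. We write $CB(E)$ for its nonempty bounded closed subsets and $H$ for the Hausdorff metric. The letters $c,C$ denote positive universal constants, and $A\asymp B$ means $cB\le A\le CB$, infinite values being allowed. We put $2^\infty=\infty$, and "at most $\infty$ sets" means countably many. For a countable set $I$, $\Delta(I)$ denotes the probability vectors on $I$ with the $\ell_1$ metric.

When we discuss the equilibrium problem, $E$ is a Hilbert space and $K\subset E$ is nonempty, closed and convex. Let
$$
F:E\times E\times\Lambda\to\mathbb R,\quad g,S:E\times\Lambda\to E,\quad N,\eta:E\times E\times\Lambda\to E,\quad T:E\times\Lambda\to CB(E).
$$
The problem is the following.

Find $x\in E$ and $u\in T(x,\lambda)$ such that $g(x,\lambda)\in K$ and
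$$
F(g(x,\lambda),y,\lambda)+\big\langle N(u,S(x,\lambda),\lambda),\,\eta(y,g(x,\lambda),\lambda)\big\rangle\ge0,\qquad\forall y\in K. \tag{2.1}
$$

This is problem (3.1) of [11], with its two parameters merged and with the constraint placed on $g(x,\lambda)$, as the associated Wiener–Hopf equation requires. We fix $\rho>0$ and use two hypotheses, whose constants do not depend on the remaining variables.

**(A1)** For all $z,\lambda$ there is exactly one $w=J_\lambda(z)\in K$ such that $\rho F(w,y,\lambda)+\langle w-z,\eta(y,w,\lambda)\rangle\ge0$ for all $y\in K$, and $J_\lambda$ is $\ell_J$-Lipschitz.

**(A2)** The mappings $x\mapsto x-g(x,\lambda)$ and $x\mapsto x-\rho N(u,S(x,\lambda),\lambda)$ are $\ell_g$- and $\ell_S$-Lipschitz. In their first arguments, $N$ is $\ell_N$-Lipschitz and $T$ is $\ell_T$-$H$-Lipschitz. Moreover,
$$
\ell_g+\ell_J(\ell_g+\ell_S+\rho\,\ell_N\ell_T)<1. \tag{2.2}
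$$

**Remark 2.1.** Provided the resolvent exists, the hypotheses of [11, Theorem 3.1] supply these Lipschitz constants, and (2.2) is the condition $L<1$ in the proof of that theorem.

**Definition 2.1.** Let $\omega(\lambda,\lambda')$ be the supremum, over $x,u,z\in E$, of the changes in $g(x,\cdot)$, $J_{(\cdot)}(z)$, $N(u,S(x,\cdot),\cdot)$ and $T(x,\cdot)$ between $\lambda$ and $\lambda'$, measured in norm or by $H$. The data are called

(i) continuous if $\omega(\lambda,\lambda')\to0$ as $\lambda'\to\lambda$, for each $\lambda$;

(ii) uniformly continuous if this convergence is uniform in $\lambda$;

(iii) $L$-Lipschitz if $\omega\le Ld$.

**Example 2.1.** Let $\Phi:\Lambda\to CB(E)$ be arbitrary. Take $K=E$, $F=0$, $\eta(y,w,\lambda)=y-w$, $g(x,\lambda)=S(x,\lambda)=x$, $N(u,v,\lambda)=v-u$, $T(x,\lambda)=\Phi(\lambda)$ and $\rho=1$. Then (A1) and (A2) hold, $\omega(\lambda,\lambda')=H(\Phi(\lambda),\Phi(\lambda'))$, and the solutions are $x=u\in\Phi(\lambda)$.

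In particular, let $\Lambda=E=\mathbb C$ and $\Phi(re^{i\varphi})=\{\pm re^{i\varphi/2}\}$. The data are $1$-Lipschitz, but a continuous choice of solution would be a continuous square root on the unit circle.

**Definition 2.2.** A *random selection* of $\Phi:\Lambda\to CB(E)$ is a family of random vectors $x(\lambda)$ on one probability space such that $x(\lambda)\in\Phi(\lambda)$ for every outcome. It is called

(i) continuous in probability if $\mathbb P(\|x(\lambda)-x(\lambda')\|>s)\to0$ as $\lambda'\to\lambda$, for each $\lambda$ and $s>0$;

(ii) uniformly continuous in probability if, for each $s>0$, this convergence is uniform in $\lambda$;

(iii) $D$-Lipschitz in probability if (1.1) holds.

We denote by $\operatorname{sel}(\Lambda,E)$ the infimum of the numbers $D$ such that every $1$-$H$-Lipschitz $\Phi$ has a random selection as in (iii).

For a nonrandom selection, (iii) is ordinary $D$-Lipschitz continuity. Single-valued mappings therefore show that $\operatorname{sel}(\Lambda,E)\ge1$.

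**Definition 2.3.** Let $(\Omega_i)_{i\in I}$ be subsets of $\Lambda$ with union $\Omega$, and let $r>0$. A mapping $p:\Omega\to\Delta(I)$ is *$r$-subordinate* to the family if $p_i(\lambda)=0$ whenever $d(\lambda,\Omega_i)>r$. For $2\le k\le\infty$, let $\pi_k(\Lambda)$ be the infimum of the numbers $D$ such that, for every $r>0$, every family of at most $k$ sets has an $r$-subordinate mapping that is $(D/r)$-Lipschitz.

Empty members of a family receive weight zero and may be discarded. Clearly $\pi_k(\Lambda)$ is nondecreasing in $k$, does not increase on passing to a subset of $\Lambda$, and is unchanged by rescaling $d$. Two singletons show that $\pi_k(\Lambda)\ge2$.

**Definition 2.4** (Ball [3]). The space $\Lambda$ has *Markov type 2* with constant $M\ge1$ if
$$
\sum_{\lambda,\nu\in V}a_\lambda (P^j)_{\lambda\nu}\,d(\lambda,\nu)^2\le M^2j\sum_{\lambda,\nu\in V}a_\lambda P_{\lambda\nu}\,d(\lambda,\nu)^2,\qquad \forall j\ge1,
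$$
for every finite $V\subset\Lambda$, every $a\in\Delta(V)$ and every stochastic matrix $P$ with $a_\lambda P_{\lambda\nu}=a_\nu P_{\nu\lambda}$.

One can take $M=1$ for Hilbert spaces [3], and $M=4\sqrt{p-1}$ for $L_p$ with $2\le p<\infty$ [21].

**Lemma 2.1** (Nadler [19], Lim [16]). *Let $G,G':E\to CB(E)$ be $h$-$H$-Lipschitz with $h<1$. Their fixed point sets are nonempty and closed, and the Hausdorff distance between them is at most $(1-h)^{-1}\sup_uH(G(u),G'(u))$.*

The next lemma is the known device of correlated sampling [2,13].

**Lemma 2.2.** *For a countable set $I$ there are $I$-valued random variables $\zeta(p)$, $p\in\Delta(I)$, on one probability space such that $p_{\zeta(p)}>0$ always and $\mathbb P(\zeta(p)\ne\zeta(p'))\le\|p-p'\|_1$.*

**Proof.** Let $\xi_i$ be independent exponential variables of mean one. Let $\zeta(p)$ be the minimizer of $\xi_i/p_i$ over the support of $p$ if there is exactly one, and the first index of the support otherwise. If $p_i,p_i'>0$, then
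$$
\mathbb P(\zeta(p)=\zeta(p')=i)\ge\Big(\sum_l\max\Big\{\frac{p_l}{p_i},\frac{p'_l}{p'_i}\Big\}\Big)^{-1}\ge\frac{\min\{p_i,p_i'\}}{\sum_l\max\{p_l,p_l'\}}.
$$
With $v=\frac12\|p-p'\|_1$, the sum over $i$ is at least $(1-v)/(1+v)\ge1-2v$. $\square$

**Lemma 2.3.** *For finite $k$, we have $\pi_{k^2}(\Lambda)\le4\pi_k(\Lambda)$.*

**Proof.** Let $D>\pi_k(\Lambda)$ and write the sets as $\Omega_{il}$, $1\le i,l\le k$. Choose $p$ that is $(r/2)$-subordinate to the sets $\bigcup_l\Omega_{il}$. For each $i$, choose $q^i$ that is $(r/2)$-subordinate to the sets $\{\lambda:d(\lambda,\Omega_{il})\le r/2\}$. All these mappings can be taken $(2D/r)$-Lipschitz.

The vector $q^i(\lambda)$ is defined whenever $p_i(\lambda)>0$, and $(p_iq^i_l)_{i,l}$ is $r$-subordinate to the given family. Its increment is at most
$$
\|p(\lambda)-p(\lambda')\|_1+\sum_i\min\{p_i(\lambda),p_i(\lambda')\}\,\|q^i(\lambda)-q^i(\lambda')\|_1\le\frac{4D}{r}\,d(\lambda,\lambda'),
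$$
where terms with a zero coefficient are omitted. $\square$

In the next lemma, (i) uses the familiar exponential weights (cf. [17], and see [15] for other partitions of unity). Part (ii) corresponds to the random partition estimates of [7]. Part (iii) combines Ball's duality method [3] with the idea, known from random walks [9], that entropy controls total variation.

**Lemma 2.4.**

(i) *For finite $k$, $\pi_k(\Lambda)\le C\log k$.*

(ii) *If $\Lambda$ lies in a normed space of finite dimension $m$, then $\pi_\infty(\Lambda)\le Cm$. If the norm is Euclidean, then $\pi_\infty(\Lambda)\le C\sqrt m$.*

(iii) *If $\Lambda$ has Markov type 2 with constant $M$ and $k$ is finite, then $\pi_k(\Lambda)\le CM\sqrt{\log k}$.*

**Proof.** Put $d_i(\lambda)=d(\lambda,\Omega_i)$. It suffices to find an $(A/r)$-Lipschitz mapping $w:\Omega\to\Delta(I)$, with $A$ of the stated order, such that
$$
\sum_iw_i(\lambda)d_i(\lambda)\le r/2,\qquad\forall\lambda\in\Omega. \tag{2.3}
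$$
Indeed, the vector with coordinates $w_i(1-d_i/r)_+$ is then $((A+1)/r)$-Lipschitz and has norm at least $1/2$. Its normalization is $r$-subordinate and $(4(A+1)/r)$-Lipschitz.

(i) Let $\beta=2r^{-1}\log k$, $W=\sum_ie^{-\beta d_i}$ and $w_i=e^{-\beta d_i}/W$. On $\Omega$ we have $W\ge1$, and
$$
\beta\sum_iw_id_i+\log W=-\sum_iw_i\log w_i\le\log k.
$$
This gives (2.3). Differentiation shows that $(d_i)\mapsto w$ is $2\beta$-Lipschitz from $\ell_\infty$ to $\ell_1$, so we may take $A=4\log k$.

(ii) For $y$ in the ambient space, let $i(y)$ be the first index with $d(y,\Omega_{i})<d(y,\Omega)+r/4$. Let $Z$ be a random vector with $\mathbb E\|Z\|\le r/8$, and let $w(\lambda)$ be the law of $i(\lambda+Z)$. For $\lambda\in\Omega$ we have $d_{i(\lambda+Z)}(\lambda)\le2\|Z\|+r/4$, so (2.3) holds. Also, $\|w(\lambda)-w(\lambda')\|_1$ is at most the $L_1$ distance between the densities of $\lambda+Z$ and $\lambda'+Z$.

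Put $t=\|\lambda-\lambda'\|$. If $Z$ is uniform on the ball of radius $r/8$, this distance is at most $2(1-(1-8t/r)_+^m)\le16mt/r$. In the Euclidean case, take $Z$ centered Gaussian with independent coordinates of standard deviation $r/(8\sqrt m)$. Pinsker's inequality then bounds the distance by $8\sqrt m\,t/r$.

(iii) Put $h=8r^{-2}\log k$. We shall find $w$ such that
$$
\sum_iw_i(\lambda)d_i(\lambda)^2-\frac{r^2}4\le0,\qquad \|w(\lambda)-w(\nu)\|_1^2-hM^2d(\lambda,\nu)^2\le0 \tag{2.4}
$$
for all $\lambda,\nu\in\Omega$. This gives (2.3) with $A=M\sqrt{8\log k}$.

Since $\Delta(I)^\Omega$ is compact, it is enough to solve (2.4) on a finite set $V\subset\Omega$ with at least two points. The left-hand sides are convex and continuous in $w$. By the minimax theorem, it suffices to make any given weighted sum of them nonpositive, and by continuity the weights may be assumed positive. Denote the weights by $a_\lambda$ and $b_{\lambda\nu}=b_{\nu\lambda}$ ($\lambda\ne\nu$), scaled so that $\sum a_\lambda=1$. Set
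$$
\mathcal E=\sum_{\lambda\ne\nu}b_{\lambda\nu}d(\lambda,\nu)^2,\qquad(\mathcal Lf)(\lambda)=\frac1{a_\lambda}\sum_{\nu\ne\lambda}b_{\lambda\nu}(f(\lambda)-f(\nu)).
$$
For large $\theta$, the matrix $P=\mathrm{Id}-\mathcal L/\theta$ is stochastic, has positive entries and is reversible with respect to $a$. Moreover,
$$
R:=(\mathrm{Id}+h\mathcal L)^{-1}=\sum_{j\ge0}\frac{(h\theta)^j}{(1+h\theta)^{j+1}}P^j,
$$
and the coefficients form a probability distribution with mean $h\theta$.

For $\nu\in V$ choose $i(\nu)$ with $\nu\in\Omega_{i(\nu)}$. Let $\chi_i$ be the indicator of $\{\nu:i(\nu)=i\}$, and put $w_i=R\chi_i$. Since $d_{i(\nu)}(\lambda)\le d(\lambda,\nu)$, Markov type gives
$$
\sum_\lambda a_\lambda\sum_iw_i(\lambda)d_i(\lambda)^2\le\sum_{\lambda,\nu}a_\lambda R_{\lambda\nu}d(\lambda,\nu)^2\le M^2h\theta\cdot\frac{\mathcal E}\theta=hM^2\mathcal E. \tag{2.5}
$$
Omit the indices with $\chi_i=0$. For the others, $0<w_i\le1$ and $h\mathcal Lw_i=\chi_i-w_i$. Pinsker's inequality and summation by parts give
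$$
\begin{aligned}
\sum_{\lambda\ne\nu}b_{\lambda\nu}\|w(\lambda)-w(\nu)\|_1^2&\le\sum_{\lambda\ne\nu}b_{\lambda\nu}\sum_i(w_i(\lambda)-w_i(\nu))\log\frac{w_i(\lambda)}{w_i(\nu)}\\
&=\frac2h\sum_\lambda a_\lambda\sum_i(\chi_i(\lambda)-w_i(\lambda))\log w_i(\lambda)\le\frac{2\log k}h=\frac{r^2}4 .
\end{aligned}
$$
Adding this to (2.5) shows that the weighted sum in question is nonpositive. $\square$

The following lower bound is a version of the one in [7]. We give a short direct proof.

**Lemma 2.5.** *Let $1\le q<\infty$ and let $m,n$ be positive integers.*

(i) *Let $p:\ell_q^m\to\Delta(I)$ be Borel, with each $p_i$ vanishing outside a closed ball $B(\nu_i,2)$. If $\|p(\lambda)-p(\lambda')\|_1\le1$ whenever $\|\lambda-\lambda'\|\le\delta$, then $\delta\le8m^{-1/q}$.*

(ii) *$\pi_{2^n}(\ell_q^m)\ge c\min\{m,n\}^{1/q}$.*

**Proof.** (i) Let $Z$ be uniform on the $2m$ vectors $\pm\delta e_j$, and let $\|v\|\le2$. The inequality $\|v+Z\|\le\|v\|$ requires $|v_j|\ge\delta/2$ and one particular sign. Its probability is therefore at most $(4/\delta)^q/(2m)$.

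The substitution $(\lambda,Z)\mapsto(\lambda+Z,-Z)$ preserves the product of Lebesgue measure and the law of $Z$. Hence
$$
\begin{aligned}
\int\mathbb E\min\{p_i(\lambda),p_i(\lambda+Z)\}\,d\lambda&\le2\int p_i(\lambda)\,\mathbb P(\|\lambda+Z-\nu_i\|\le\|\lambda-\nu_i\|)\,d\lambda\\
&\le\frac{(4/\delta)^q}m\int p_i(\lambda)\,d\lambda .
\end{aligned}
$$
By assumption, $\sum_i\min\{p_i(\lambda),p_i(\lambda+Z)\}\ge1/2$. Summing over the indices with $\|\nu_i\|\le R+2$, we obtain
$$
\tfrac12\operatorname{vol}B(0,R)\le m^{-1}(4/\delta)^q\operatorname{vol}B(0,R+4).
$$
Letting $R\to\infty$ proves (i).

(ii) Since $\pi_{2^n}\ge2$, we may assume $l=\min\{m,\lfloor n/4\rfloor\}\ge1$ and work in $\ell_q^l$. Take a maximal $1$-separated set. By comparison of volumes, a ball of radius $5$ contains at most $11^l\le2^n$ of its points. We can thus color the points with $2^n$ colors so that distinct points of one color are more than $5$ apart.

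Let $\Omega_i$ be the union of the closed unit balls about the points of color $i$. These sets cover the space. For $D>\pi_{2^n}(\ell_q^l)$, take a $1$-subordinate $D$-Lipschitz mapping $p$. Each $p_i$ is supported on balls of radius $2$ which are more than $1$ apart. Split $p_i$ into its restrictions to these balls. This does not change $\|p(\lambda)-p(\lambda')\|_1$ when $\|\lambda-\lambda'\|\le1$. Part (i) with $\delta=1/D$ now gives $D\ge l^{1/q}/8$. $\square$

## 3. Existence of solutions

We first describe the solution sets of (2.1). We work with the variable $u$, because the fixed point mapping for $u$ has closed values.

**Theorem 3.1.** *Assume (A1) and (A2). There are mappings $X:E\times\Lambda\to E$ and $U:\Lambda\to CB(E)$ such that the solutions of (2.1) are exactly the pairs $(X(u,\lambda),u)$ with $u\in U(\lambda)$. Moreover,*
$$
\|X(u,\lambda)-X(u',\lambda')\|\le C_0\big(\|u-u'\|+\omega(\lambda,\lambda')\big),\qquad H(U(\lambda),U(\lambda'))\le C_0\,\omega(\lambda,\lambda'), \tag{3.1}
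$$
*where $C_0$ depends only on $\rho$ and the constants in (A1) and (A2).*

**Proof.** By (A1), a pair $(x,u)$ solves (2.1) if and only if $u\in T(x,\lambda)$ and $x$ is a fixed point of
$$
x\mapsto x-g(x,\lambda)+J_\lambda\big(g(x,\lambda)-\rho N(u,S(x,\lambda),\lambda)\big).
$$
This mapping is a contraction with constant $\theta=\ell_g+\ell_J(\ell_g+\ell_S)$. Its unique fixed point $X(u,\lambda)$ satisfies
$$
(1-\theta)\|X(u,\lambda)-X(u',\lambda')\|\le\rho\ell_J\ell_N\|u-u'\|+(2+\ell_J+\rho\ell_J)\,\omega(\lambda,\lambda').
$$
Consequently $G_\lambda(u)=T(X(u,\lambda),\lambda)$ is $H$-Lipschitz with constant $h=\rho\ell_J\ell_N\ell_T/(1-\theta)$, and $h<1$ by (2.2). Also, $H(G_\lambda(u),G_{\lambda'}(u))$ is bounded by a fixed multiple of $\omega(\lambda,\lambda')$.

Let $U(\lambda)$ be the fixed point set of $G_\lambda$. It is bounded, since its elements satisfy $\|u\|\le\sup_{v\in G_\lambda(0)}\|v\|+h\|u\|$. Lemma 2.1 gives the remaining assertions. $\square$

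Together with Example 2.1, this reduces the choice of a solution to the selection problem for an arbitrary mapping into $CB(E)$.

**Theorem 3.2.** *Let $\dim E=n\le\infty$ and $\pi_{2^n}(\Lambda)<\infty$. Let $\Phi:\Lambda\to CB(E)$ be $L$-$H$-Lipschitz, $L>0$, and let $x_0\in E$. Then $\Phi$ has a random selection which is $CL\pi_{2^n}(\Lambda)$-Lipschitz in probability and always satisfies $\|x(\lambda)-x_0\|\le8\,d(x_0,\Phi(\lambda))$.*

**Proof.** After rescaling $d$, we may assume $L=1$. Let $Y$ be a maximal $\frac14$-separated subset of the closed unit ball that contains $0$. It is countable, and $|Y|\le9^n\le(2^n)^4$ if $n<\infty$. For $j\in\mathbb Z$ and $y\in E$, put
$$
r_j=2^{-j},\qquad\Lambda_{j,y}=\{\lambda:d(y,\Phi(\lambda))<r_j\}.
$$
Call $p^{j,y}:\Lambda_{j,y}\to\Delta(Y)$ a *transition* if
$$
p^{j,y}_z(\lambda)>0\ \Longrightarrow\ \lambda\in\Lambda_{j+1,\,y+r_jz}. \tag{3.2}
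$$

The sets
$$
\Omega_z=\{\lambda:d(y+r_jz,\Phi(\lambda))<r_j/4\},\qquad z\in Y, \tag{3.3}
$$
cover $\Lambda_{j,y}$. Since $\frac14+\frac15<\frac12$, every $(r_j/5)$-subordinate mapping restricts to a transition. By Lemma 2.3, there is such a transition with Lipschitz constant at most $C\pi_{2^n}(\Lambda)/r_j$.

When $y=x_0$, replace it by $\vartheta e_0+(1-\vartheta)p^{j,x_0}$. Here $e_0$ is the point mass at $0\in Y$, and $\vartheta(\lambda)$ is $2-4d(x_0,\Phi(\lambda))/r_j$ truncated to $[0,1]$. This preserves (3.2) and adds at most $8/r_j$ to the Lipschitz constant. Thus all our transitions are $(A/r_j)$-Lipschitz with $A\le C\pi_{2^n}(\Lambda)$.

Let $\zeta_j$, $j\in\mathbb Z$, be independent copies of the family in Lemma 2.2. Put $y_j(\lambda)=x_0$ whenever $r_j\ge4d(x_0,\Phi(\lambda))$, and continue by
$$
y_{j+1}(\lambda)=y_j(\lambda)+r_j\,\zeta_j\big(p^{j,y_j(\lambda)}(\lambda)\big). \tag{3.4}
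$$
The two prescriptions are consistent, because $\vartheta=1$ in the initial range. By (3.2), $d(y_j(\lambda),\Phi(\lambda))<r_j$ for every $j$. The steps have length at most $r_j$, so $x(\lambda)=\lim_{j\to\infty}y_j(\lambda)$ exists, belongs to $\Phi(\lambda)$, and satisfies
$$
\|x(\lambda)-y_j(\lambda)\|\le2r_j. \tag{3.5}
$$
A nonzero step requires $r_j<4d(x_0,\Phi(\lambda))$. This proves the bound on $\|x(\lambda)-x_0\|$.

Fix $\lambda,\lambda'$ and put $t=d(\lambda,\lambda')$. The two sequences agree for all sufficiently negative $j$. Their $j$th terms take countably many values and are independent of $\zeta_j$. By Lemma 2.2, the probability that they first separate at the step from $j$ to $j+1$ is at most $At/r_j$. Hence
$$
\mathbb P\big(y_l(\lambda)\ne y_l(\lambda')\big)\le\sum_{j<l}At/r_j=At/r_l .
$$
Given $s>0$, choose $l$ with $4r_l\le s<8r_l$. Then (3.5) yields $\mathbb P(\|x(\lambda)-x(\lambda')\|>s)\le8At/s$. $\square$

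For uniform continuity we need the following condition, studied for normed spaces by Zahradník [24].

**Definition 3.1.** The space $\Lambda$ has *property (U)* if for every $\delta>0$ there is a uniformly continuous $p:\Lambda\to\Delta(\mathbb N)$ such that each set $\{p_i>0\}$ has diameter at most $\delta$.

**Theorem 3.3.** *Let $\Phi:\Lambda\to CB(E)$.*

(i) *If $\Phi$ is $H$-continuous, it has a random selection that is continuous in probability.*

(ii) *If $\Phi$ is uniformly $H$-continuous, and either $\dim E<\infty$ or $\Lambda$ has property (U), it has a random selection that is uniformly continuous in probability.*

**Proof.** If $\dim E<\infty$, Lemma 2.4(i) allows us to apply Theorem 3.2 to the parameter space $(CB(E),H)$ and the identity mapping. Composing the resulting selection with $\Phi$ proves both assertions.

In general, we use (3.4) for $j\ge0$ only. Let $Y_*$ be a countable dense subset of $E$. We draw $y_0(\lambda)$, using one more independent copy of Lemma 2.2, from a vector $p^*(\lambda)\in\Delta(Y_*)$ supported on $\{y:d(y,\Phi(\lambda))<1\}$. In view of (3.5), it is enough to show that, for each fixed step, the probability of first separating at that step tends to zero as $\lambda'\to\lambda$. In case (ii) the convergence must be uniform.

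(i) Fix positive summable weights $c_z$ on $Y$ and $c_y$ on $Y_*$. Take $p^{j,y}(\lambda)$ and $p^*(\lambda)$ proportional to
$$
c_z\big(r_{j+1}-d(y+r_jz,\Phi(\lambda))\big)_+\qquad\text{and}\qquad c_y\big(1-d(y,\Phi(\lambda))\big)_+ .
$$
These mappings are $\ell_1$-continuous and have the required supports. The claim follows from Lemma 2.2 and dominated convergence over the values of $y_j(\lambda)$.

(ii) For each $j\ge0$, use (U) to choose a uniformly continuous $p$ such that $H(\Phi(\lambda),\Phi(\lambda'))\le r_j/5$ whenever $\lambda,\lambda'$ lie in one set $\{p_i>0\}$. Given $y$, assign to every such set meeting $\Lambda_{j,y}$ an index $z(i)$ for which it meets the set $\Omega_{z(i)}$ of (3.3). Then $p^{j,y}_z=\sum_{z(i)=z}p_i$ is a transition, and its modulus of continuity is bounded by that of $p$, independently of $y$.

Define $p^*$ in the same way from the partition for $j=0$, assigning to each nonempty set $\{p_i>0\}$ a point of $Y_*$ within $1/4$ of one value of $\Phi$ on that set. Lemma 2.2 now gives the uniform convergence. $\square$

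## 4. Sensitivity analysis

We now show that the partitions of unity used in Section 3 are also necessary. The first step removes the norm of $E$ from the problem.

**Lemma 4.1.** *Let $80\le n=\dim E\le\infty$ and $k=2^{\lfloor n/4\rfloor}$. The closed unit ball of $E$ contains $6k$ vectors $v_\alpha$ (an infinite sequence if $n=\infty$) such that*
$$
\frac1{624}\|a\|_1\le\Big\|\sum_\alpha a_\alpha v_\alpha\Big\|\le\|a\|_1 \tag{4.1}
$$
*whenever $a$ has at most four nonzero coordinates.*

**Proof.** Choose the vectors successively, each at distance at least $1/4$ from every subspace spanned by at most three predecessors. For $n=\infty$ this is possible by Riesz's lemma.

Let $n<\infty$. In a subspace of dimension at most three, the ball of radius $5/4$ has a $\frac14$-net with at most $11^3$ points. The points of the unit ball of $E$ within $1/4$ of this subspace are therefore covered by $11^3$ balls of radius $1/2$. At each stage, the excluded proportion of the unit ball is at most $(6k)^311^32^{-n}\le66^32^{-n/4}<1$. So the choice is possible.

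Let $v$ be a combination of four of the vectors. Its last coefficient is at most $4\|v\|$ in absolute value, and deleting the last term leaves a vector of norm at most $5\|v\|$. Repeating this gives $\|a\|_1\le(4+20+100+500)\|v\|$. $\square$

The next lemma is the main construction. A point of $\Phi(\lambda)$ will record at most two sets of the family that are close to $\lambda$. As $\lambda$ moves away from them, the older record is gradually replaced by a new one. This keeps $\Phi$ Lipschitz regardless of how the sets overlap.

**Lemma 4.2.** *Let $n$ and $k$ be as in Lemma 4.1. For every family $(\Omega_i)_{i\in I}$ of at most $k$ nonempty subsets of $\Lambda$ and every $r>0$, there is a $(20/r)$-$H$-Lipschitz mapping $\Phi:\Lambda\to CB(E)$ with the following property. Every random selection $x$ of $\Phi$ determines an $r$-subordinate mapping $p$ such that*
$$
\|p(\lambda)-p(\lambda')\|_1\le\frac{30}r\,d(\lambda,\lambda')+2\,\mathbb P\Big(\|x(\lambda)-x(\lambda')\|>\frac1{1872}\Big). \tag{4.2}
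$$
*If $n<\infty$, the values of $\Phi$ are finite sets.*

**Proof.** Rescale $d$ so that $r=5$, and put $\Omega=\bigcup_i\Omega_i$. Add an index $*$ and define
$$
f_i(\lambda)=d(\lambda,\Omega_i)-3,\qquad f_*(\lambda)=3-d(\lambda,\Omega).
$$
These functions are $1$-Lipschitz, and at every point of $\Lambda$ at least one of them is nonpositive.

Let $V=(I\cup\{*\})\times\mathbb Z_3$, and write $f_\alpha=f_i$ for $\alpha=(i,j)$. Draw an arrow $\alpha\to\beta$ whenever the second coordinate of $\beta$ is that of $\alpha$ plus one. Different arrows have different unordered pairs of ends. For each arrow put
$$
\tau_{\alpha\beta}=\max\{0,\,f_\alpha-1,\,f_\beta\},\qquad w_{\alpha\beta}=(1-\tau_{\alpha\beta})e_\alpha+\tau_{\alpha\beta}e_\beta,
$$
where $e_\alpha$ are the unit vectors of $\ell_1(V)$. Define
$$
G(\lambda)=\{w_{\alpha\beta}(\lambda):\ \alpha\to\beta,\ \tau_{\alpha\beta}(\lambda)\le1\}\subset\Delta(V).
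$$
We record three facts.

(a) For every $\alpha$ and $\lambda$ there is an arrow $\alpha\to\beta$ with $\tau_{\alpha\beta}(\lambda)=(f_\alpha(\lambda)-1)_+$, since $\beta$ can be chosen with $f_\beta(\lambda)\le0$. In particular, $e_\alpha\in G(\lambda)$ if $f_\alpha(\lambda)\le1$, so $G(\lambda)\neq\emptyset$.

(b) If $w\in G(\lambda)$ has coordinate $w_\alpha>0$, then $f_\alpha(\lambda)\le2-w_\alpha$. This follows from the definition of $\tau$, whichever end of the arrow $\alpha$ is.

(c) If $w$ lies on the segment of the arrow $\alpha\to\beta$ and $w'$ lies on the segment of a different arrow, then $\|w-w'\|_1\ge\min\{w_\alpha,w_\beta\}$. Indeed, $w'$ vanishes at $\alpha$ or at $\beta$.

*Step 1: $G(\lambda)$ is closed.* Suppose that distinct points of $G(\lambda)$ converge. They come from distinct arrows, so by (c) the smaller of their two coordinates tends to zero. The limit is therefore a unit vector $e_\alpha$. By (b), $f_\alpha(\lambda)\le1$, and by (a), $e_\alpha\in G(\lambda)$.

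*Step 2: $G$ is $4$-$H$-Lipschitz.* Put $t=d(\lambda,\lambda')$. Since $\Delta(V)$ has diameter $2$, we may assume $t\le1$. Let $w=w_{\alpha\beta}(\lambda)\in G(\lambda)$. If $\tau_{\alpha\beta}(\lambda')\le1$, then $w_{\alpha\beta}(\lambda')\in G(\lambda')$ is within $2t$ of $w$.

Otherwise $1-\tau_{\alpha\beta}(\lambda)<t$, so $\|w-e_\beta\|_1<2t$. Also $f_\beta(\lambda')\le f_\beta(\lambda)+t\le1+t$. By (a), there is an arrow $\beta\to\gamma$ with $\tau_{\beta\gamma}(\lambda')\le t$. The point $w_{\beta\gamma}(\lambda')\in G(\lambda')$ is within $2t$ of $e_\beta$, and hence within $4t$ of $w$.

*Step 3: recovering the indices.* Let $\psi(s)$ be $3s-1$ truncated to $[0,1]$, and put $\Psi(w)=(\psi(w_\alpha))_{\alpha\in V}$. Since $\psi(0)=0$ and $\psi(s)+\psi(1-s)=1$, we have $\Psi(w)\in\Delta(V)$ for $w\in G(\lambda)$. We claim that
$$
w\in G(\lambda),\quad w'\in G(\lambda'),\quad\|w-w'\|_1\le\tfrac13\quad\Longrightarrow\quad\|\Psi(w)-\Psi(w')\|_1\le6\,d(\lambda,\lambda'). \tag{4.3}
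$$
If $w$ and $w'$ come from the same arrow, this holds because $\tau_{\alpha\beta}$ is $1$-Lipschitz. Otherwise (c) shows that each of them has a coordinate at least $2/3$. These coordinates have the same index $\alpha$, since otherwise $\|w-w'\|_1\ge2/3$. Thus $\Psi(w)=\Psi(w')=e_\alpha$.

*Step 4: transfer to $E$.* Since $|V|\le6k$, we may index vectors from Lemma 4.1 by $V$. Put
$$
\Phi(\lambda)=\Big\{\sum_\alpha w_\alpha v_\alpha:\ w\in G(\lambda)\Big\}.
$$
By (4.1) and Steps 1 and 2, $\Phi$ has bounded closed values and is $4$-$H$-Lipschitz. Its values are finite if $V$ is finite. Again by (4.1), a random selection $x$ of $\Phi$ corresponds to a unique random selection $w$ of $G$.

For $\lambda\in\Omega$ and $i\in I$, define
$$
p_i(\lambda)=\mathbb E\sum_{j\in\mathbb Z_3}\Psi(w(\lambda))_{(i,j)} .
$$
On $\Omega$ we have $f_*=3$, so by (b) the index $*$ receives no mass and $p(\lambda)\in\Delta(I)$. If $p_i(\lambda)>0$, then (b) gives $d(\lambda,\Omega_i)\le5$. Thus $p$ is $r$-subordinate.

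Finally, $\|x(\lambda)-x(\lambda')\|\le1/1872$ implies $\|w(\lambda)-w(\lambda')\|_1\le1/3$. Using (4.3) on this event and the bound $2$ on its complement, we obtain (4.2). $\square$

**Theorem 4.1.** *For every metric space $\Lambda$ with at least two points and every separable Banach space $E$ of dimension $1\le n\le\infty$,*
$$
c\,\pi_{2^n}(\Lambda)\le\operatorname{sel}(\Lambda,E)\le C\,\pi_{2^n}(\Lambda),
$$
*where $c,C>0$ are universal.*

**Proof.** The upper bound is Theorem 3.2. If $n<80$, the lower bound follows from Lemma 2.4(i) and $\operatorname{sel}(\Lambda,E)\ge1$.

Let $n\ge80$ and $D>\operatorname{sel}(\Lambda,E)$. By homogeneity, each mapping $\Phi$ in Lemma 4.2 has a random selection that is $(20D/r)$-Lipschitz in probability. Then (4.2) gives
$$
\pi_k(\Lambda)\le30+40\cdot1872\,D\le CD,\qquad k=2^{\lfloor n/4\rfloor}.
$$
For $n=\infty$ this is the assertion. For finite $n$ we have $2^n\le k^8$, and Lemma 2.3 gives $\pi_{2^n}(\Lambda)\le64\,\pi_k(\Lambda)$. $\square$

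We can now evaluate the constant for the usual parameter spaces.

**Theorem 4.2.** *Let $E$ be a separable Banach space of dimension $1\le n\le\infty$.*

(i) *If $\Lambda$ is a Hilbert space of dimension $1\le m\le\infty$, then $\operatorname{sel}(\Lambda,E)\asymp\sqrt{\min\{m,n\}}$.*

(ii) *For $1\le m<\infty$, $\operatorname{sel}(\ell_1^m,E)\asymp\min\{m,n\}$.*

(iii) *For $2\le p<\infty$, $c\sqrt n\le\operatorname{sel}(L_p[0,1],E)\le C\sqrt{pn}$.*

(iv) *For every $\Lambda$, $\operatorname{sel}(\Lambda,E)\le Cn$. If $\Lambda$ is $L_1[0,1]$, $L_\infty[0,1]$ or $C[0,1]$, then $\operatorname{sel}(\Lambda,E)\asymp n$.*

(v) *If $n<\infty$, there are random points $x(A)\in A$, defined simultaneously for all $A\in CB(E)$, such that*
$$
\mathbb P(\|x(A)-x(B)\|>s)\le Cn\,H(A,B)/s,\qquad\forall A,B\in CB(E),\ s>0.
$$
*For every norm on $E$, the factor $n$ is optimal up to a universal constant.*

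**Proof.** By Theorem 4.1, parts (i)–(iv) are statements about $\pi_{2^n}$. Their upper bounds follow from Lemma 2.4. Their lower bounds follow from Lemma 2.5(ii) and monotonicity, since $L_p[0,1]$ contains $\ell_2$ isometrically and the three spaces in (iv) contain $\ell_1$ isometrically.

For (v), apply (iv) to the identity mapping of $(CB(E),H)$. Conversely, if such points exist with a constant $D$ in place of $Cn$, composition shows that $\operatorname{sel}(\Lambda,E)\le D$ for every $\Lambda$. Hence $D\ge cn$. $\square$

**Theorem 4.3.** *Let $E$ be an infinite-dimensional separable Banach space and let $\Lambda$ be separable. The following are equivalent.*

(i) *$\Lambda$ has property (U).*

(ii) *Every uniformly $H$-continuous $\Phi:\Lambda\to CB(E)$ has a random selection that is uniformly continuous in probability.*

(iii) *Every $H$-Lipschitz $\Phi:\Lambda\to CB(E)$ has such a selection.*

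*These conditions hold for subsets of finite-dimensional normed spaces and fail for $\Lambda=\ell_2$.*

**Proof.** Theorem 3.3 shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii), and cover $\Lambda$ by countably many balls of radius $r$. Lemma 4.2 gives an $r$-subordinate mapping $p$, which is uniformly continuous by (4.2). The sets $\{p_i>0\}$ have diameter at most $4r$. This proves (i).

Subsets of finite-dimensional normed spaces have (U) by Lemma 2.4(ii), applied to the same covers. Suppose that $\ell_2$ had (U). Take $p$ with supports of diameter at most $1$, and $\delta>0$ such that $\|p(\lambda)-p(\lambda')\|_1\le1$ whenever $\|\lambda-\lambda'\|\le\delta$. Restricting $p$ to $\ell_2^m$, we get $\delta\le8/\sqrt m$ for every $m$ by Lemma 2.5(i), a contradiction. (The failure of (U) in $\ell_2$ goes back to [24].) $\square$

We return to the equilibrium problem. A *random solution* is a random selection $(x(\lambda),u(\lambda))$ of the solution sets of (2.1), with the sum norm on $E\times E$.

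**Theorem 4.4.** *Let $E$ be a separable Hilbert space and assume (A1) and (A2). Suppose that the values of $T$ lie in a closed subspace $E_0$ of dimension $1\le n\le\infty$.*

(i) *If the data are continuous, there is a random solution that is continuous in probability.*

(ii) *If the data are uniformly continuous, and either $n<\infty$ or $\Lambda$ has property (U), there is a random solution that is uniformly continuous in probability.*

(iii) *If the data are $L$-Lipschitz, $L>0$, and $\pi_{2^n}(\Lambda)<\infty$, there is a random solution that is $C_1L\pi_{2^n}(\Lambda)$-Lipschitz in probability. Here $C_1$ depends only on $\rho$ and the constants in (A1) and (A2). At one parameter $\lambda_0$, the random solution can be required to equal any prescribed solution $(x_0,u_0)$.*

*Conversely, fix $\Lambda$ and $E_0$, and consider the problems of Example 2.1 with values in $E_0$. For every $0<D<c\,\pi_{2^n}(\Lambda)$, one of them has $1$-Lipschitz data and no random solution that is $D$-Lipschitz in probability. If $n=\infty$ and $\Lambda$ is separable without property (U), one of them has Lipschitz data and no random solution that is uniformly continuous in probability.*

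**Proof.** The mapping $U$ of Theorem 3.1 takes values in $CB(E_0)$. By (3.1) it inherits the regularity of the data. Choose a random selection $u$ of $U$ by Theorem 3.3 in cases (i) and (ii), and by Theorem 3.2 with base point $u_0$ in case (iii). Put $x(\lambda)=X(u(\lambda),\lambda)$. Then
$$
\|x(\lambda)-x(\lambda')\|+\|u(\lambda)-u(\lambda')\|\le(C_0+1)\big(\|u(\lambda)-u(\lambda')\|+\omega(\lambda,\lambda')\big). \tag{4.4}
$$
This proves (i) and (ii).

In case (iii), $u$ is $D_0$-Lipschitz in probability with $D_0=CC_0L\pi_{2^n}(\Lambda)$, and $u(\lambda_0)=u_0$. If the left side of (4.4) exceeds $s$, one of the two terms in parentheses exceeds $s/(2C_0+2)$. This has probability at most $(2C_0+2)(D_0+L)\,d(\lambda,\lambda')/s$, which proves (iii).

The converse statements follow from Example 2.1 and Theorems 4.1 and 4.3. $\square$

**Remark 4.1.** The dimension $n$ in Theorem 4.4 is that of the subspace containing the values of $T$, so the state space may be infinite-dimensional even when $n$ is finite. For $m$ real parameters with the Euclidean metric, (iii) gives a constant of order at most $L\sqrt m$ with no restriction on $n$ and no compactness assumption.

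**Remark 4.2.** The lower bounds use (1.1) at only one value of $s$, and the mapping $p$ in Lemma 4.2 depends only on the individual laws of the $x(\lambda)$. They therefore remain valid if one merely assigns a probability measure to each solution set and allows a different coupling for every pair of parameters.
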